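# Optimal rates and asymptotic normality for the high risk points of a heterogeneous population

Claude

*Autonomous unpublished manuscript*

**Abstract.** Each of $n$ units has its own hazard function, depending in an unrestricted way on a functional or unobserved covariate, and yields $k$ independent waiting times. We assume that the hazards lie in a Hölder ball of known order $s\ge2$ and radius, and that each has a single nondegenerate peak in a given interval. We prove that the minimax rate for estimating the distribution of the peak in Wasserstein distance is, for all $n\ge2$ and $k\ge1$,
$$n^{-1/2}+\frac1m\Big(\frac mk\Big)^{(s-1)/(2s+1)},\qquad m=\min(k,\lceil\log n\rceil).$$
For the mean of the peaks we find the minimax rate exactly when $s<4$, and up to a factor $n^\varepsilon$ otherwise. We also find the critical growth exponent of $k$ for root-$n$ asymptotically normal estimation of this mean. When the covariate is unobserved, two waiting times are necessary and sufficient to identify a common peak, and four to decide whether the peak is common.

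## 1 Introduction

Many duration studies record a whole curve for each unit, such as the stress history of a fault or the load profile of a component. One would like to know when the unit is most at risk. Ferraty, Rabhi and Vieu (2008) introduced kernel estimates of the hazard given a functional covariate. Following this work and Quintela-del-Río (2006), Rabhi, Keddani and Hammou (2015) studied the maximizer of that estimate, the *high risk point*, and stated rates and a normal limit for it.

Their method pools units whose curves are close. For the usual infinite-dimensional covariates, such pooling gives logarithmic rates (see Chagny and Roche, 2014). It also ignores any difference between units that the curve does not record.

### Individual and population hazards

These differences matter for the peak. The derivative of a pooled hazard is the mean of the individual derivatives among survivors, minus the variance of their hazards. A population can therefore show a peak that none of its members has (Vaupel and Yashin, 1985; see Liu, 2026, for a recent study of identification).

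Earthquakes, failures and unemployment spells recur, so there is a second source of information. We ask what $k$ waiting times on each of $n$ units reveal about the individual peaks when nothing links the hazard of one unit to that of another.

Earlier work on separating individual hazards from heterogeneity restricts the way in which units differ. Elbers and Ridder (1982) and Honoré (1993) assume proportional hazards, and Evdokimov (2011) treats nonseparable panel transformation models. Alvarez, Borovičková and Shimer (2024) assume inverse Gaussian waiting times. Vandermeulen and Scott (2019) allow arbitrary distributions, but only finitely many types. Here each unit has its own unknown function, and these functions have an arbitrary law on a Hölder class.

Our main result is the minimax rate for the distribution of the peaks. For $s=2$, estimating each peak separately cannot beat the order $k^{-1/5}$. The optimal rate is $1/k$ when $k\le\log n$, and $n^{-1/2}+k^{-1/5}(\log n)^{-4/5}$ otherwise. For $s>2$ the mean peak can be estimated faster than the distribution. For instance, when $s=3$ and $k$ is of order $n^\beta$, it can be estimated at rate $n^{-1/2}$ if $\beta>7/8$, and cannot if $\beta<7/8$.

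The closest results known to us concern a scalar parameter per unit. For binomial probabilities, Tian, Kong and Valiant (2017) obtained the rate $1/k$. Vinayak et al. (2019) obtained $\max\{1/k,(k\log n)^{-1/2}\}$ for $k$ up to a small power of $n$, which is the formal limit of our rate as $s\to\infty$. Related problems for panel data are studied by Hahn and Newey (2004), Chernozhukov et al. (2013) and Jochmans and Weidner (2024).

The additional difficulty here is that the peak depends on the derivative of an unknown density. Sampling noise and smoothing bias must be removed together. We remove the noise with the Poisson product estimator of an exponential (Wagner, 1987; Beskos et al., 2006). We remove the bias by combining dyadic bandwidths in a power series, which we continue analytically from a disc where its variance is controlled. This second step is a nonlinear relative of bandwidth extrapolation (Schucany and Sommers, 1977). Localization by a pilot estimate and lower bounds by moment matching follow Lepski, Nemirovski and Spokoiny (1999) and Cai and Low (2011).

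Section 2 gives the model and the estimates. Section 3 contains the rates, the identification results, and their extension to a fixed observation window. Section 4 treats asymptotic normality. The lemmas are proved in Section 5.

## 2 Nonparametric estimation with repeated waiting times

Let $Z$ take values in a space $\mathcal F$, and let $h^z$ be the hazard of a waiting time given $Z=z$. Put $\mathcal S=[1/4,3/4]$, and fix $s\ge2$, $\kappa>0$ and $L>1+2\kappa$.

Let $r$ be the largest integer smaller than $s$. We write $\|h\|_s$ for the maximum of the sup norms of $h,\dots,h^{(r)}$ and the $(s-r)$-Hölder constant of $h^{(r)}$, all on $[0,1]$. Our hypotheses are the following.

**(H1)** $Z_1,\dots,Z_n$ are independent copies of $Z$. Given them, the waiting times $X_{il}$, $i\le n$, $l\le k$, are independent, and $X_{il}$ has hazard $h^{Z_i}$. The map $z\mapsto h^z$ is measurable.

**(H2)** $\|h^z\|_s\le L$ for every $z$.

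**(H3)** For every $z$ there is $\theta(z)\in[1/3,2/3]$ such that
$$(\theta(z)-t)\,(h^z)'(t)\ge\kappa\,(t-\theta(z))^2,\qquad t\in\mathcal S .$$

**(H4)** The law of $Z$ is atomless.

Thus $\theta(z)$ is the unique maximizer of $h^z$ on $\mathcal S$. The targets are
$$G(t)=\mathbb P(\theta(Z)\le t),\qquad \bar\theta=\mathbb E\,\theta(Z)=\tfrac34-\int_{\mathcal S}G(t)\,dt .$$
The loss for $G$ is $W(G,G')=\int_{\mathcal S}|G-G'|$. For distribution functions on $\mathcal S$ this is the Wasserstein distance.

**Remark 1** *Hypothesis (H4) is used only for lower bounds. Our estimates never use the $Z_i$, so the covariate may be unobserved. The lower bounds allow estimates that use the $Z_i$ and know their law. They do not cover the case where that law is fixed and a modulus of continuity is imposed on $z\mapsto h^z$.*

For $n\ge2$ and $k\ge1$, set
$$a=\frac{s-1}{2s+1},\qquad m_{n,k}=\min(k,\lceil\log n\rceil),\qquad \delta_{n,k}=\frac1{m_{n,k}}\Big(\frac{m_{n,k}}k\Big)^{a}.$$
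The letters $c,C$ denote positive constants that do not depend on $n$, $k$ or the hazards.

### The estimates

Consider one unit, with hazard $h$, density $f$, survival function $S$, peak $\theta$ and waiting times $X_1,\dots,X_k$. By (H2), $\|f\|_s\le C$ and $S\ge e^{-L}$ on $[0,1]$. Define
$$v(t)=(f'(t),f(t),S(t)),\qquad Q(w)=w_1w_3+w_2^2,\qquad A=\{w\in\mathbb R^3:Q(w)\le0\}.$$
The identity $h'=f'/S+h^2$, on which the estimate of Rabhi et al. (2015) rests, becomes
$$q(t):=Q(v(t))=S(t)^2h'(t).\tag{1}$$
By (H3), $|q(t)|\ge c|t-\theta|$ on $\mathcal S$. Since $v$ is bounded and $Q$ is locally Lipschitz, there is $c_1>0$ such that
$$\mathbf 1_A(w)=\mathbf 1\{\theta\le t\}\quad\text{whenever } t\in\mathcal S \text{ and } |w-v(t)|\le c_1|t-\theta|.\tag{2}$$
We therefore seek an almost unbiased estimate of $\mathbf 1_A(v(t))$. Its variance may be large, because we shall average over units.

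Let $H$ be a smooth kernel supported in $[-1/4,1/4]$, with integral one and vanishing moments of orders $1,\dots,\lceil s\rceil$. For $0<b\le1$ and $t\in\mathcal S$, put
$$\gamma_b(t,x)=\Big(b^{-2}H'\big(\tfrac{t-x}b\big),\ b^{-1}H\big(\tfrac{t-x}b\big),\ \mathbf 1\{x>t\}\Big).$$
Integration by parts, Taylor's formula and a change of variable give
$$|\mathbb E\gamma_b(t,X_1)-v(t)|\le Cb^{s-1},\qquad \mathbb E|\gamma_b(t,X_1)|^p\le C_p\,b^{1-2p}\quad(p\ge2).\tag{3}$$

The construction has two tuning parameters, a real number $m\in[1,k]$ and an integer $R\ge0$. Set
$$b=(m/k)^{1/(2s+1)},\qquad \delta=b^{s-1}/m,\qquad \tau=\delta e^m .$$
Note that $1/k\le\delta\le k^{-a}\le m\delta$.

*Step 1: a pilot.* Let $\hat v(t)$ be the average of $\gamma_{b_0}(t,X_l)$ over the last $\lceil k/2\rceil$ waiting times, where $b_0=k^{-1/(2s+1)}$.

*Step 2: an estimate of $e^{\mathrm i\xi\cdot v(t)}$.* Put $g_0=\gamma_b(t,\cdot)$ and $g_j=\gamma_{b2^{-j}}(t,\cdot)-\gamma_{b2^{1-j}}(t,\cdot)$ for $j\ge1$. Draw an independent Poisson variable $M$ with mean $\lambda=k/8$. For $\xi\in\mathbb R^3$, consider the polynomial in $\zeta$
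$$P(\zeta)=\prod_{l=1}^{M}\Big(1+\frac{\mathrm i}{\lambda}\sum_{j=0}^R\zeta^j\,\xi\cdot g_j(X_l)\Big).\tag{4}$$
If $M\le k/2$, let $Y_t(\xi)$ be the sum of its coefficients of degrees $0,\dots,R$. Otherwise let $Y_t(\xi)=0$.

*Step 3: correction of the pilot.* Let $K$ be a real Schwartz function on $\mathbb R^3$ whose Fourier transform $\widehat K(\xi)=\int K(w)e^{-\mathrm i\xi\cdot w}dw$ equals one near the origin and vanishes outside the unit ball. Then $\int K=1$ and all other moments of $K$ vanish. Put $K_\delta=\delta^{-3}K(\cdot/\delta)$ and
$$\Psi_t(w)=\big(\mathbf 1_A(w)-\mathbf 1_A(\hat v(t))\big)\,\mathbf 1\{|w-\hat v(t)|\le2\tau\},$$
$$T(t)=\mathbf 1_A(\hat v(t))+(2\pi)^{-3}\,\mathrm{Re}\int\widehat\Psi_t(\xi)\,\widehat K(\delta\xi)\,Y_t(\xi)\,d\xi .\tag{5}$$

Writing $T_i$ for this statistic in unit $i$, we define
$$\widehat G(t)=\frac1n\sum_{i=1}^nT_i(t),\qquad \vartheta_i=\frac34-\int_{\mathcal S}T_i(t)\,dt,\qquad \tilde\theta=\frac1n\sum_{i=1}^n\vartheta_i .$$

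**Remark 2** *The values of $m$ and $R$ are chosen in the proofs. They depend on $s$ and $L$, and we do not study adaptation. The function $\widehat G$ need not be monotone. Replacing it by a closest distribution function at most doubles the loss.*

## 3 Nonparametric estimate of the distribution of the high risk point

In the next two theorems, the infimum is over all estimates based on the $Z_i$ and the $X_{il}$. The supremum is over all maps $z\mapsto h^z$ satisfying the hypotheses.

**Theorem 1** *Under (H1)–(H4), for all $n\ge2$ and $k\ge1$,*
$$c\,(n^{-1/2}+\delta_{n,k})\le\inf_{G^*}\sup\ \mathbb E\,W(G^*,G)\le C\,(n^{-1/2}+\delta_{n,k}),$$
*where $c$ and $C$ depend only on $s,L,\kappa$. The upper bound is attained by $\widehat G$.*

**Proof.** The upper bound rests on three lemmas. In them, $\eta\in(0,1/2]$ is fixed and $h$ is any hazard satisfying (H2) and (H3). The expectation $\mathbb E_h$ and the norm $\|U\|_2=(\mathbb E_h|U|^2)^{1/2}$ of a random variable $U$ refer to one unit with this hazard.

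**Lemma 1** *There is $C_1$, depending only on $s,L,\eta$ and $H$, such that for $t\in\mathcal S$ and $|\xi|\le1/\delta$,*
$$|\mathbb E_hY_t(\xi)-e^{\mathrm i\xi\cdot v(t)}|\le e^{C_1m}\big(2^{-(s-1-\eta)R}+4^Re^{-k/8}\big),\qquad \|Y_t(\xi)\|_2\le e^{C_1m}2^{(3/2+\eta)R}.$$

Put $C_2=C_1+4$ and $\Phi(t)=(\mathbf 1_A*K_\delta)(v(t))$.

**Lemma 2** *Suppose that $\log k\le\Lambda m$. Then, with $C$ allowed to depend on $\Lambda$,*
$$\int_{\mathcal S}|\mathbb E_hT(t)-\Phi(t)|\,dt\le C\delta^{s-1}+C\delta e^{C_2m}\big(2^{-(s-1-\eta)R}+4^Re^{-k/8}\big),\tag{6}$$
$$\int_{\mathcal S}\|T(t)-\mathbf 1\{\theta\le t\}\|_2^{\,j}\,dt\le C\delta\,\big(e^{C_2m}2^{(3/2+\eta)R}\big)^j,\qquad j=1,2.\tag{7}$$

**Lemma 3** *We have*
$$\int_{\mathcal S}|\Phi(t)-\mathbf 1\{\theta\le t\}|\,dt\le C\delta,\qquad \Big|\int_{\mathcal S}\big(\Phi(t)-\mathbf 1\{\theta\le t\}\big)\,dt\Big|\le C\delta^{s-1}.$$

If $k>n^3$, keep only $n^3$ waiting times per unit. This is harmless, because $\delta_{n,n^3}\le n^{-3/5}$. Assume then that $k\le n^3$, and take
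$$m=\max(1,\,c_0m_{n,k})\tag{8}$$
with a small constant $c_0\le1$. The number $\delta$ is then within constant factors of $\delta_{n,k}$. Moreover $\log k\le3m/c_0$, so Lemma 2 applies.

Choose $\eta=1/2$ and $R=\lceil3C_2m\rceil$, so that $e^{C_2m}2^{-R/2}\le1$. If $6C_2c_0\le1/8$, we also have
$$e^{C_2m}4^R\le4e^{6C_2m}\le C\min(e^{k/8},n^{1/4}).$$
By (6) and Lemma 3, averaged over the hazard, $\int_{\mathcal S}|\mathbb E\widehat G-G|\le C\delta$. By (7), $\int_{\mathcal S}\mathbb E\,T_1(t)^2dt\le C(1+\delta n^{1/2})$. The units are independent, so the Cauchy–Schwarz inequality gives
$$\mathbb E\int_{\mathcal S}|\widehat G-\mathbb E\widehat G|\le C\big(n^{-1/2}+\delta^{1/2}n^{-1/4}\big)\le C(n^{-1/2}+\delta).$$
This proves the upper bound.

For the lower bound, call a *population* any probability law on the hazards satisfying (H2) and (H3).

**Lemma 4** *For each requirement below, there are two finitely supported populations that meet it and under which the laws of $(X_{il})_{i\le n,\,l\le k}$ are at total variation distance at most $1/2$:*

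1. $W(G_0,G_1)\ge c\,\delta_{n,k}$;
2. $|\bar\theta_0-\bar\theta_1|\ge c\,\delta_{n,k}^{\,s-1}$;
3. $|\bar\theta_0-\bar\theta_1|\ge c\,(nk)^{-a}$, *both populations being point masses (here $n=1$ is allowed);*
4. $|\bar\theta_0-\bar\theta_1|\ge c\,n^{-1/2}$.

*In cases 1 and 2, the two laws are equal if $k\le\lceil\log n\rceil$. All the hazards involved agree on $[0,1/4]$ and equal $1$ on $(1,\infty)$. The conclusions also hold when the waiting times are drawn conditionally on exceeding $1/4$.*

Since $W(G_0,G_1)\ge|\bar\theta_0-\bar\theta_1|$, cases 1 and 4 and Le Cam's two-point inequality give the lower bound for estimates that ignore the $Z_i$.

To allow for the $Z_i$, use (H4) to split $\mathcal F$ into $N$ cells of equal probability. Give each cell an independent hazard from population $j\in\{0,1\}$. Except with probability at most $n^2/N$, the $Z_i$ fall in distinct cells. Given such $Z_i$, the waiting times have exactly the law in Lemma 4. The resulting $G$ is an empirical distribution function based on $N$ draws from $G_j$, so $\mathbb E\,W(G,G_j)\le N^{-1/2}$. We may restrict attention to estimates with values in $[0,1]$, so that the loss is bounded. Letting $N\to\infty$ gives the same lower bound. $\square$

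**Remark 3** *Suppose that each peak is estimated by a point of $\mathcal S$ from the data of its own unit, and that $G$ is estimated by the empirical law of the results. When all units share one hazard, the loss is the average of the individual errors. By case 3 of Lemma 4 with $n=1$, every such method has maximal risk at least $ck^{-a}$, however large $n$ is.*

**Theorem 2** *Under (H1)–(H4), for every $\varepsilon>0$ and all $n\ge2$, $k\ge1$,*
$$c\,\big(n^{-1/2}+\delta_{n,k}^{\,s-1}+(nk)^{-a}\big)\le\inf_{\theta^*}\sup\ \mathbb E|\theta^*-\bar\theta|\le C_\varepsilon\big(n^{-1/2}+\delta_{n,k}^{\,s-1}+n^\varepsilon(nk)^{-a}\big).$$
*The upper bound is attained by $\tilde\theta$. The minimax risk has the exact order $n^{-1/2}+\delta_{n,k}^{\,s-1}$ in each of the following cases:*

* *$s<4$, with $n$ and $k$ arbitrary;*
* *$k\le n^\beta$ for a fixed $\beta>0$ with $\beta(s-2)<1$.*

**Proof.** The lower bound follows from cases 2–4 of Lemma 4, by the argument just given.

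For the upper bound we may assume $\varepsilon<1/5$ and, as before, $k\le n^3$. Take $m$ as in (8), with $\eta$ and $c_0$ to be chosen. Put $\rho=\max(\delta^{s-1},(nk)^{-a})$, and let $R$ be the smallest nonnegative integer such that
$$\delta e^{C_2m}2^{-(s-1-\eta)R}\le\rho .$$
Because $\delta/\rho\le\min(n^a,k^{s-2})$,
$$2^R\le2\big(e^{C_2m}\min(n^a,k^{s-2})\big)^{1/(s-1-\eta)} .\tag{9}$$
The exponent in (9) is at most $2$. Hence, if $5C_2c_0\le1/16$,
$$e^{C_2m}4^Re^{-k/8}\le4e^{5C_2m}k^{4s}e^{-k/8}\le Ck^{-s}\le C\rho .$$
Now (6) and the second bound of Lemma 3 give $|\mathbb E_h\vartheta-\theta|\le C\rho$.

By Minkowski's inequality, (7) and (9),
$$\|\vartheta-\theta\|_2\le Ck^{-a}e^{5C_2m}\,n^{a(3/2+\eta)/(s-1-\eta)} .$$
At $\eta=0$ the last exponent equals $1/2-a$. Choosing first $\eta$ and then $c_0$ small enough, we obtain
$$\|\vartheta-\theta\|_2\le Cn^{1/2+\varepsilon}(nk)^{-a}.\tag{10}$$
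The variables $\vartheta_i-\theta(Z_i)$ are independent, so
$$\mathbb E\Big|\tilde\theta-\frac1n\sum_{i=1}^n\theta(Z_i)\Big|\le C\big(\delta_{n,k}^{\,s-1}+n^\varepsilon(nk)^{-a}\big).\tag{11}$$
This proves the upper bound.

It remains to prove the last assertion. If $k\le n^\beta$ and $\beta(s-2)<1$, then
$$n^\varepsilon(nk)^{-a}\big/\delta_{n,k}^{\,s-1}\le n^\varepsilon\,(k^{s-2}/n)^a\,\lceil\log n\rceil^{s-1},$$
which is bounded for small $\varepsilon$. If $k\ge n^\beta$ and $\beta>3/(2(s-1))$, then $n^\varepsilon(nk)^{-a}\le n^{-1/2}$ for small $\varepsilon$. When $s<4$, one value of $\beta$ satisfies both conditions. $\square$

For $s\ge4$ we do not know the exact order for every pair $(n,k)$, although Theorem 2 determines its polynomial exponent.

We next describe what infinitely many units can reveal when the covariate is unobserved.

**Theorem 3** *Consider populations of hazards satisfying (H2) and (H3). Suppose that only the joint law of $k$ waiting times of a random unit is known.*

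1. *Among populations whose members share one peak, this law always determines the peak if and only if $k\ge2$.*
2. *This law always determines whether the members share one peak if and only if $k\ge4$.*
3. *Over pairs of populations giving the same law, the supremum of $W(G_0,G_1)$ lies between $c/k$ and $C/k$. The supremum of $|\bar\theta_0-\bar\theta_1|$ lies between $ck^{-(s-1)}$ and $Ck^{-(s-1)}$.*

**Proof.** Two waiting times determine $\Sigma(x_1,x_2)=\mathbb E[S(x_1)S(x_2)]$, where the expectation is over the population. By (H2) we may differentiate under the expectation, which gives
$$\mathbb E\,q(t)=(\partial_1\partial_2-\partial_1^2)\Sigma(t,t).$$
If the peak is common, (1) and (H3) show that it is the only zero of this function in $\mathcal S$.

In the same way, four waiting times determine $\mathbb E[q(t)^2]$. This vanishes at $t\in\mathcal S$ if and only if the peak equals $t$ almost surely. Necessity in parts 1 and 2 is given by the next lemma.

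**Lemma 5** *There are two populations, each with a common peak, whose peaks differ and which give the same law to one waiting time. There are also two populations, exactly one of which has a common peak, that give the same law to three waiting times.*

The lower bounds in part 3 are cases 1 and 2 of Lemma 4, with $\log n\ge k$. For the upper bounds, note that two populations with the same law of $k$ waiting times give the same law to $\widehat G$, and to $\tilde\theta$, for every $n$. Apply the triangle inequality and the upper bounds of Theorems 1 and 2, with $\varepsilon<a$, and let $n\to\infty$. $\square$

In a catalogue or a panel, it is usually the observation time that is fixed. The number of events then depends on the hazard, and the last waiting time is censored.

**Theorem 4** *Suppose that, given $Z_i$, unit $i$ is a renewal process that starts with an event at time $0$ and is observed on $[0,k]$. Keep the other hypotheses, and assume in addition that $h^z(t)\ge h_-$ for all $z$ and $t>1$, where $h_-\in(0,1]$ is fixed. Then the minimax bounds of Theorems 1 and 2 hold, with constants depending also on $h_-$.*

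**Proof.** The quantities $\mathbb E_h e^{h_-X_1/2}$ are uniformly bounded. Hence, for a small $c>0$, the first $k'=\lfloor ck\rfloor$ waiting times all end in the window, except with probability at most $e^{-h_-k/4}$.

If $k'=0$, then $k$ is bounded and constant estimates suffice. Otherwise compute $T_i$ from these $k'$ waiting times when they are all observed, and set $T_i=0$ when they are not. The second moments of $T_i(t)$ and $\int_{\mathcal S} T_i$ do not increase.

In both proofs above, $e^{C_2m}4^R\le4e^{6C_2m}k^{4s}$. By (7) and the Cauchy–Schwarz inequality, the integrated bias therefore changes by at most $Ce^{-h_-k/8}e^{6C_2m}k^{4s}$. For small $c_0$ this is at most $Ck^{-s}$, which proves the upper bounds.

For the lower bounds, use the populations of Lemma 4 with $4k$ in place of $k$. Call a waiting time long if it exceeds $1/4$. The hazards agree on $[0,1/4]$, so the positions and values of the short waiting times are independent of the hazard and of the successive long waiting times. The record on $[0,k]$ is a function of these positions and values and of the first $4k$ long waiting times. The last assertion of Lemma 4 therefore bounds the total variation distance between the records. Since $\delta_{n,4k}\ge c\,\delta_{n,k}$, we conclude as before. $\square$

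## 4 Asymptotic normality

If the peaks $\theta(Z_i)$ were observed, their mean would be asymptotically normal with variance $\sigma^2=\mathrm{Var}\,\theta(Z)$. We now determine the power of $n$ that $k$ must exceed for this accuracy to be attainable. Put
$$\beta_s=\max\Big\{\frac{2s+1}{2(s-1)^2},\ \frac3{2(s-1)}\Big\},\qquad \hat\sigma^2=\frac1n\sum_{i=1}^n(\vartheta_i-\tilde\theta)^2 .$$

**Theorem 5** *Assume (H1)–(H3), and let $k=k_n$.*

1. *If $k\ge n^\beta$ for some $\beta>\beta_s$, then $\tilde\theta$ can be tuned so that, for every population with $\sigma>0$,*
$$\sqrt n\,(\tilde\theta-\bar\theta)\xrightarrow{\mathcal D}N(0,\sigma^2),\qquad \sqrt n\,(\tilde\theta-\bar\theta)/\hat\sigma\xrightarrow{\mathcal D}N(0,1).$$
2. *If (H4) holds and $k\le n^\beta$ for some $\beta<\beta_s$, then $\sqrt n$ times the minimax risk for $\bar\theta$ tends to infinity.*

**Proof.** The condition $\beta>\beta_s$ is equivalent to the two inequalities
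$$\beta a(s-1)>\tfrac12,\qquad (1+\beta)a>\tfrac12 .\tag{12}$$
Since $\beta_s\le5/2$, we may assume in part 1 that $\beta\le3$ and $k\le n^3$. Take the estimate of Theorem 2 with $\varepsilon<(1+\beta)a-1/2$.

As $\delta_{n,k}\le k^{-a}$, the right side of (11) is $o(n^{-1/2})$. The first limit follows from the central limit theorem for the $\theta(Z_i)$. By (10), $\mathbb E(\vartheta_1-\theta(Z_1))^2\to0$. Hence $\hat\sigma\to\sigma$ in probability, which gives the second limit.

If $\beta<\beta_s$, one of the inequalities (12) is strictly reversed. Part 2 then follows from the lower bound of Theorem 2 and from $\delta_{n,k}\ge k^{-a}/\lceil\log n\rceil$. $\square$

**Remark 4** *We have $\beta_2=5/2$, $\beta_3=7/8$ and $\beta_4=1/2$, and $\beta_s\to0$ as $s\to\infty$. For smooth hazards, normal confidence intervals for the mean high risk point therefore require far fewer events per unit than there are units.*

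## 5 Proofs of technical lemmas

**Proof of Lemma 1.** Put $\Delta_j=\mathbb E_hg_j(X_1)\in\mathbb R^3$. By (3), $\sum_{j\ge0}\Delta_j=v(t)$. Since $|\xi|\le m/b^{s-1}$ and $kb^{2s+1}=m$, (3) also gives
$$|\xi\cdot\Delta_j|\le Cm\,2^{-j(s-1)}\quad(j\ge1),\qquad \mathbb E_h|\xi\cdot g_j(X_1)|^2\le Ckm\,8^j\quad(j\ge0).\tag{13}$$

Extend the waiting times to an infinite independent sequence, so that (4) is defined for every $M$. Let $P_j$ be the coefficient of $\zeta^j$ in $P$, and put $Y^\circ=\sum_{j\le R}P_j$. Then $Y_t(\xi)=Y^\circ\mathbf 1\{M\le k/2\}$.

For a bounded complex function $\varphi$,
$$\mathbb E_h\prod_{l\le M}\varphi(X_l)=\exp\{\lambda(\mathbb E_h\varphi(X_1)-1)\}.$$
With $U_\zeta=\mathrm i\sum_{j\le R}\zeta^j\,\xi\cdot g_j(X_1)$, this yields
$$\mathbb E_hP(\zeta)=\exp(\mathbb E_hU_\zeta),\qquad \mathbb E_h|P(\zeta)|^2=\exp\big(2\,\mathrm{Re}\,\mathbb E_hU_\zeta+\lambda^{-1}\mathbb E_h|U_\zeta|^2\big).\tag{14}$$

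*Second moment.* Let $|\zeta|=2^{-3/2-\eta}$. The term $j=0$ of $\mathbb E_hU_\zeta$ is purely imaginary, so (13) gives $\mathrm{Re}\,\mathbb E_hU_\zeta\le Cm$. By Minkowski's inequality and (13),
$$\|U_\zeta\|_2\le C(km)^{1/2}\sum_{j\ge0}2^{-\eta j}.$$
Thus $\|P(\zeta)\|_2\le e^{Cm}$ on this circle. Cauchy's formula and Minkowski's inequality give $\|P_j\|_2\le e^{Cm}2^{(3/2+\eta)j}$. Summing over $j\le R$,
$$\|Y_t(\xi)\|_2\le\|Y^\circ\|_2\le Ce^{Cm}2^{(3/2+\eta)R}.$$

*Bias.* By (13), the function
$$F(\zeta)=\exp\Big(\mathrm i\sum_{j\ge0}\zeta^j\,\xi\cdot\Delta_j\Big)$$
is analytic for $|\zeta|<2^{s-1}$. It is bounded by $e^{Cm}$ on the circle $|\zeta|=2^{s-1-\eta}>1$, again because the term $j=0$ is purely imaginary. Also $F(1)=e^{\mathrm i\xi\cdot v(t)}$.

Take expectations in Cauchy's formula on the smaller circle and use (14). For $j\le R$, this shows that $\mathbb E_hP_j$ is the $j$th Taylor coefficient of $F$. Cauchy's inequality on the larger circle now gives
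$$|\mathbb E_hY^\circ-F(1)|\le e^{Cm}\sum_{j>R}2^{-(s-1-\eta)j}\le Ce^{Cm}2^{-(s-1-\eta)R}.$$

Finally, Chernoff's bound gives $\mathbb P(M>k/2)\le e^{-k/8}(e/4)^{k/2}\le e^{-k/4}$. Therefore
$$|\mathbb E_hY_t(\xi)-\mathbb E_hY^\circ|\le e^{-k/8}\|Y^\circ\|_2\le Ce^{Cm}4^Re^{-k/8}.$$
Since $m\ge1$, all constants can be absorbed in $e^{C_1m}$. $\square$

**Proof of Lemma 2.** By (3) and Rosenthal's inequality, for every $p\ge2$,
$$\mathbb E_h|\hat v(t)-v(t)|^p\le C_p\big(b_0^{p(s-1)}+(kb_0^3)^{-p/2}+k^{1-p}b_0^{1-2p}\big)\le C_pk^{-ap},$$
where we used $kb_0\ge1$. Let $B_t=\{|\hat v(t)-v(t)|>\tau\}$. Since $k^{-a}/\tau\le me^{-m}$, the probability of $B_t$ decreases faster than every power of $e^{-m}$. So does $\int_{|u|>e^m}|K(u)|\,du$. As $\delta\ge1/k\ge e^{-\Lambda m}$, we get
$$\mathbb P_h(B_t)^{1/2}+\int_{|u|>e^m}|K(u)|\,du\le C\delta^{s-1}.\tag{15}$$

Let $N_t$ be the sure event if $c_1|t-\theta|\le3\tau$, and let $N_t=B_t$ otherwise. By (2), outside $N_t$ we have $\Psi_t\equiv0$ and $T(t)=\mathbf 1\{\theta\le t\}$. By (15),
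$$\int_{\mathcal S}\mathbb P_h(N_t)\,dt\le\int_{\mathcal S}\mathbb P_h(N_t)^{1/2}\,dt\le C\tau=C\delta e^m.\tag{16}$$
Furthermore, $|\widehat\Psi_t|\le C\tau^3$, so
$$\int|\widehat\Psi_t(\xi)\widehat K(\delta\xi)|\,d\xi\le Ce^{3m}\,\mathbf 1_{N_t}.\tag{17}$$

The pilot determines $\Psi_t$ and $N_t$, and it is independent of $Y_t$. Condition on the pilot and apply Minkowski's inequality to (5). With (17) and Lemma 1, this gives
$$\|T(t)-\mathbf 1\{\theta\le t\}\|_2\le Ce^{(C_1+3)m}2^{(3/2+\eta)R}\,\mathbb P_h(N_t)^{1/2}.$$
Together with (16), this proves (7).

Now replace $Y_t(\xi)$ by $e^{\mathrm i\xi\cdot v(t)}$ in (5). By Fourier inversion the result is $(J_t*K_\delta)(v(t))$, where $J_t=\mathbf 1_A(\hat v(t))+\Psi_t$. By Lemma 1, (16) and (17), the integrated absolute change in expectation is bounded by the second term of (6).

The function $J_t$ takes values in $\{0,1\}$. Outside $B_t$ it agrees with $\mathbf 1_A$ on the ball of centre $v(t)$ and radius $\tau$. Hence
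$$\mathbb E_h|(J_t*K_\delta)(v(t))-\Phi(t)|\le\mathbb P_h(B_t)\int|K|+\int_{|u|>e^m}|K|\le C\delta^{s-1}.$$
This proves (6). $\square$

**Proof of Lemma 3.** We have $\Phi(t)=\int K(u)\mathbf 1_A(v(t)-\delta u)\,du$. By (2), the indicator differs from $\mathbf 1\{\theta\le t\}$ only for $t$ in an interval of length $2\delta|u|/c_1$. Fubini's theorem gives the first bound, and with it the second when $s=2$.

Let $s>2$, and define
$$\Theta(w)=\int_{\mathcal S}\mathbf 1_A(v(t)+w)\,dt,\qquad \Gamma(t,w)=Q(v(t)+w).$$
On $\mathcal S\times\{|w|\le1\}$, the function $\Gamma$ has bounded Hölder norm of order $s-1>1$. By (1) and (H3),
$$\partial_t\Gamma(\theta,0)=S(\theta)^2h''(\theta)\le-\kappa e^{-2L}.$$
Since $\partial_t\Gamma$ is uniformly Hölder continuous, there is $c_2\in(0,1/12)$ such that $\partial_t\Gamma\le-c$ whenever $|t-\theta|\le c_2$ and $|w|\le c_2$. By (H3), there is $c_3\in(0,c_2]$ such that $\Gamma(t,w)$ has the sign of $\theta-t$ whenever $|t-\theta|\ge c_2$ and $|w|\le c_3$.

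For $|w|\le c_3$, the function $\Gamma(\cdot,w)$ therefore has a single zero $t(w)$ in $\mathcal S$, and $\Theta(w)=3/4-t(w)$. The implicit function theorem gives $\nabla t=-\nabla_w\Gamma/\partial_t\Gamma$. By induction on the order of differentiation, $t(\cdot)$ has Hölder norm of order $s-1$ bounded uniformly in $h$.

Let $\Theta_0$ be the Taylor polynomial of $\Theta$ at $0$ of the largest degree smaller than $s-1$. Then $|\Theta(w)-\Theta_0(w)|\le C|w|^{s-1}$ for $|w|\le c_3$. The same bound holds for all $w$, because $\Theta$ is bounded. The moments of $K$ vanish, so
$$\Big|\int K(u)\Theta(-\delta u)\,du-\Theta(0)\Big|\le C\delta^{s-1}\int|u|^{s-1}|K(u)|\,du .$$
The left side is the quantity in the second bound. $\square$

**Proof of Lemma 4.** *Admissible perturbations.* Let $h_0(t)=1+\kappa t(1-t)$ on $[0,1]$, and $h_0=1$ afterwards. Let $f_0$, $S_0$ and $q_0$ be the associated functions. Then $\|h_0\|_s<L$, $h_0''=-2\kappa$ on $[0,1]$, and the peak is $1/2$.

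Let $p$ be smooth and supported in $\mathcal S$, with $\int p=0$ and $\|p\|_s$ small enough. Then $f_0+p$ is a density, bounded below on $[0,1]$, whose hazard $h$ satisfies $\|h-h_0\|_s\le C\|p\|_s$. It follows that $\|h\|_s\le L$, that $-L\le h''\le-\kappa$ on $[0,1]$, and that $h'$ vanishes at a point of $[1/3,2/3]$. Thus (H2) and (H3) hold, and the peak is the only zero of $q$ in $\mathcal S$. Outside $\mathcal S$ we have $h=h_0$.

Fix a smooth odd function $\phi$ supported in $[-1/4,1/4]$, with $\phi(x)=x$ for $|x|\le1/8$ and $\int_0^\infty\phi=0$. For $0<b\le1$ and a small constant $\epsilon>0$, put
$$p_0(t)=\epsilon b^s\phi\Big(\frac{t-1/2}b\Big),\qquad f_u=f_0+up_0,\qquad |u|\le1 .$$
These perturbations are admissible, since $\|p_0\|_s\le C\epsilon$. Let $S_u$, $q_u$ and $\theta_u$ be the corresponding survival function, function (1) and peak.

We have $|q_u-q_0|\le C\epsilon b^{s-1}$, so $|\theta_u-1/2|\le C\epsilon b^{s-1}\le b/8$. At $t=\theta_u$ we therefore have $p_0'=\epsilon b^{s-1}$, while $p_0$ and $\int_0^tp_0$ are $O(\epsilon^2b^{s-1})$. At this point,
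$$\partial_uq_u=p_0'S_u+2f_up_0-f_u'\int_0^tp_0\ \ge\ c\,\epsilon b^{s-1},\qquad -L\le\partial_tq_u<0 .$$
Once $\epsilon$ is fixed small enough, the implicit function theorem gives
$$\frac{d\theta_u}{du}\ge c\,b^{s-1}.\tag{18}$$

*Cases 3 and 4.* For case 3, take the point masses at $f_0$ and $f_1$, with $b=(nk)^{-1/(2s+1)}$. Their peaks are at least $c(nk)^{-a}$ apart by (18). The $\chi^2$ divergence for one observation is at most $C\epsilon^2/(nk)$, so the total variation distance for $nk$ observations is at most $1/2$.

For case 4, take $b=1$ and mix $f_0$ and $f_1$, giving $f_1$ the weight $1/2$ in one population and $1/2+1/(4\sqrt n)$ in the other. Even if the types of the $n$ units were revealed, the total variation distance would be at most $\frac12(e^{1/4}-1)^{1/2}<\frac12$.

*Case 1.* Take $m=m_{n,k}$, $b=(m/k)^{1/(2s+1)}$ and $D=12m$. Let $I$ be uniform on $\{0,\dots,D-1\}$. Let $\nu_0$ and $\nu_1$ be the laws of $\cos(2I\pi/D)$ and $\cos((2I+1)\pi/D)$. Averaging over $D$ equally spaced angles integrates trigonometric polynomials of degree less than $D$ exactly. Hence $\nu_0$ and $\nu_1$ have the same moments of all orders less than $D$. The two populations are obtained by drawing $u$ from $\nu_0$ and from $\nu_1$.

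The atoms are $u_j=\cos(j\pi/D)$, $0\le j\le D$, with $j$ even for $\nu_0$ and odd for $\nu_1$. Let $\mathcal J$ be the set of even $j$ in $[D/3,2D/3]$. The atoms indexed by $\mathcal J$ have total $\nu_0$-mass at least $1/3$. Each is at distance at least $2/D$ from every other $u_{j'}$.

Put $t_j=\theta_{u_j}$. By (18), each $t_j$ with $j\in\mathcal J$ is at distance at least $d:=c_4\delta_{n,k}$ from every other $t_{j'}$, for a small constant $c_4$. Any coupling of $G_0$ and $G_1$ must therefore move mass at least $1/3$ over a distance at least $d$. So $W(G_0,G_1)\ge d/3$.

*Case 2.* Consider also the two populations obtained by adding to every $f_u$ the same function
$$p_1(t)=\epsilon d^s\sum_{j\in\mathcal J}\phi\Big(\frac{t-t_j}d\Big).$$
The summands have disjoint supports contained in $\mathcal S$. Thus $\|p_1\|_s\le C\epsilon$, and the perturbations remain admissible.

If $j\notin\mathcal J$, adding $p_1$ to $f_{u_j}$ does not change $v(t_j)$, so the peak stays at $t_j$. If $j\in\mathcal J$, it leaves $f(t_j)$ and $S(t_j)$ unchanged and raises $f'(t_j)$ by $\epsilon d^{s-1}$. Then $h'(t_j)\ge\epsilon d^{s-1}$, so the peak moves to the right by at least $\epsilon d^{s-1}/L$.

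Adding $p_1$ thus increases $\bar\theta_0-\bar\theta_1$ by at least $\epsilon d^{s-1}/(3L)$. Either before or after the addition, we must have $|\bar\theta_0-\bar\theta_1|\ge\epsilon d^{s-1}/(6L)$. We use that pair.

*Total variation in cases 1 and 2.* The densities have the form $f_*+up_0$, where $f_*$ is $f_0$ or $f_0+p_1$. Under $f_*$, the variable $\psi(X)=p_0(X)/f_*(X)$ is centred. Its variance $\chi$ satisfies $\chi\le C\epsilon^2b^{2s+1}\le m/k$.

The likelihood ratio of $k$ waiting times is $\sum_{j\le k}u^je_j$, where $e_j$ is the $j$th elementary symmetric polynomial in $\psi(X_1),\dots,\psi(X_k)$. The $e_j$ are orthogonal, with $\mathbb E\,e_j^2=\binom kj\chi^j$. After integration over $u$, the terms with $j<D$ are the same for both populations.

If $m=k$, the two laws are therefore equal. Otherwise $m=\lceil\log n\rceil$, and the squared $L^2$ distance between the two mixture likelihood ratios is at most
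$$4\sum_{j\ge D}\binom kj\chi^j\le4\sum_{j\ge D}\Big(\frac{em}j\Big)^j\le6\cdot4^{-12m}.$$
The total variation distance for $n$ units is then at most $2n\,2^{-12m}\le1/2$.

Finally, conditioning on $X>1/4$ divides all these densities by the same number $S_0(1/4)$. This leaves $\psi$ unchanged and centred, and multiplies the variances by a constant. For small $\epsilon$, all the bounds above remain valid. $\square$

**Proof of Lemma 5.** Choose smooth functions $\pi_1,\pi_2$ supported in $\mathcal S$, each with integral zero on $[0,1/2]$ and on $[1/2,1]$, such that at $t=1/2$
$$(\pi_1,\pi_1')=(0,\,1/S_0),\qquad(\pi_2,\pi_2')=(1,\,-2h_0).$$
For $(x,y)$ in a small closed square centred at the origin, $f_0+x\pi_1+y\pi_2$ is an admissible perturbation in the sense of the preceding proof. Direct calculation gives $q(1/2)=x+y^2$. The peak is therefore $1/2$ exactly when $x=-y^2$. Since the density is affine in $(x,y)$, the law of $k$ waiting times depends only on the moments of $(x,y)$ of degree at most $k$.

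For the first assertion, take a small $y_0>0$. The equal mixture of $(-y_0^2,y_0)$ and $(-y_0^2,-y_0)$ has the common peak $1/2$. The point mass at $(-y_0^2,0)$ has the same first moments and a different peak.

For the second, let $\nu$ be the law of $(-y^2,y)$, with $y$ uniform on a short interval around $0$. Its support is an arc in the interior of the square, and all its members have peak $1/2$. Let $\mathcal M\subset\mathbb R^9$ be the compact convex set of moment vectors, of degrees $1$ to $3$, of probability laws on the square.

We claim that the moment vector of $\nu$ is interior to $\mathcal M$. If it were not, a supporting hyperplane would give a nonzero polynomial of degree at most $3$ that is nonnegative on the square and zero on the arc. Its gradient would also vanish on the arc, since these points are interior minima. Writing the polynomial in the variables $x+y^2$ and $y$, we would find that it is divisible by $(x+y^2)^2$. This is impossible, because that factor has degree $4$.

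Now let $\nu'$ be the equal mixture of two points of the square with different peaks. By the claim, for small $\omega>0$ there is a probability law $\nu''$ on the square such that $\omega\nu'+(1-\omega)\nu''$ has the same moments as $\nu$ up to degree $3$. This population has no common peak, and it gives the same law to three waiting times as $\nu$ does. $\square$
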